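# Minimax Two-Level Rates for Shared-Subspace Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the subspace shared by a population of tasks can be recovered from imperfectly trained models. Under the assumptions of the two-level convergence theorem of Kaushik et al. (2025), we prove a sharper bound for the same estimator, principal component analysis (PCA). When the two eigenvalues at the gap are comparable, the bound is minimax optimal, logarithms included, among estimators that treat the models symmetrically. This holds for every list of per-task error levels. At large effective rank, recovery passes from impossible to consistent at a threshold in the number of tasks, which we find with its exact constant. When the accuracy of each model is known, PCA can be beaten by a polynomial factor. We give an estimator that selects models by both accuracy and norm, and prove a matching lower bound at fixed rank and confidence.

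## 1 Introduction

We show that the error of shared-subspace estimation is governed by the eigenvalues at the gap and by an explicit functional of the per-task errors. Kaushik et al. (2025) report that networks trained on different tasks lie near a common low-dimensional subspace. To support their method, they consider $T$ independent predictors of norm at most $B$, each learned to accuracy $\eta_t$. Their main theorem states that the top-$k$ projector $\tilde P_k$ of the learned predictors satisfies, with probability $1-\delta$,

$$
\|\tilde P_k-P_k\|\le \frac{2}{\gamma_k}\Big(3B^2\sqrt{\frac{\log(2/\delta)}{T}}+2B\bar\eta+\overline{\eta^2}\Big).\tag{1}
$$

Here $P_k$ is the population projector, $\gamma_k=\lambda_k-\lambda_{k+1}$ is the eigengap, and bars denote averages over tasks.

Sharper results are known when the per-task errors are absent or have more structure. For exact bounded data, Allen-Zhu and Li (2017) give bounds that match up to logarithms when $\lambda_1\asymp\lambda_k$, and relative perturbation theory (Jirak and Wahl, 2022) provides tools for removing $\lambda_1$. Duchi et al. (2022) and Cai, Chakraborty and Kpotufe (2026) obtain minimax rates for tasks lying exactly in a subspace of a finite-dimensional space, with independent sub-Gaussian noise. The setting of (1) is harder: the errors may be biased, dependent and unequal, and the spectrum may have an infinite tail.

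Section 2 describes the estimators, Section 3 states the results, Section 4 works out examples, and Section 5 discusses them. Proofs are in Appendices A and B. Appendix C covers related work and limitations. We make three contributions.

1. We replace one factor $B$ by $\sqrt{\lambda_k}$ in each of the first two terms of (1), identify the correct logarithm, and prove that all three resulting terms are necessary (Theorems 3.6 and 3.9).
2. We locate an all-or-nothing threshold in $T$ with its exact constant, and show that PCA attains it (Theorem 3.10).
3. We find the optimal dependence on an arbitrary known list $(\eta_t)$ and an explicit estimator that achieves it. The term $\overline{\eta^2}$ then disappears (Theorem 3.11).

## 2 Shared-Subspace Estimators

**Methodology.** We study two estimators built from learned predictors $\hat f_1,\dots,\hat f_T$. The first is PCA, which needs no side information. The second uses the error levels, ordered as $\eta_1\le\dots\le\eta_T$, and a bound $\sigma\le B$ on the root mean square norm of a true predictor.

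Predictors of large norm are rare, so many tasks are needed to see them, but they tolerate large errors. Predictors of typical norm are common, so a few accurate tasks suffice. Algorithm 1 therefore chooses a different number of tasks at each scale.

> **Algorithm 1: Norm-adaptive PCA**
>
> **Require:** predictors $\hat f_t$, levels $\eta_t$, bounds $\sigma\le B$, rank $k$.
>
> 1. Set $J=\lfloor\log_2(B/\sigma)\rfloor$ and $s_j=2^j\sigma$ for $0\le j\le J$.
> 2. Let $m_j$ minimize $s_j/\sqrt m+\sigma\eta_m/s_j$ over $m\in\{1,\dots,T\}$.
> 3. Let $\ell(s)$ be $\log_2(s/\sigma)$ clipped to $[0,J]$. Set $\chi_j(s)=\cos\big(\frac\pi2\min\{|\ell(s)-j|,1\}\big)$ and $F_j(f)=\chi_j(\|f\|)f$.
> 4. **Return** a top-$k$ projector $\check P_k$ of
> $$\check S=\sum_{j=0}^J\frac1{m_j}\sum_{t\le m_j}F_j(\hat f_t)\otimes F_j(\hat f_t).$$

Its performance is measured by

$$
\Psi=\max_{\sigma\le s\le B}\ \min_{1\le m\le T}\Big\{\frac{s}{\sqrt m}+\frac{\sigma}{s}\,\eta_m\Big\}.\tag{2}
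$$

## 3 Minimax Analysis of Shared-Subspace Estimation

**Setup.** Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. The upper bounds also hold in finite dimension. For operators, $\|\cdot\|$ is the operator norm, and $(f\otimes g)u=\langle g,u\rangle f$. The true predictors $f_1,\dots,f_T$ are i.i.d. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_0$ is a fixed, sufficiently large absolute constant. For $\delta\in(0,1)$, write $L_n=\log(2n/\delta)$.

**Definition 3.1 (Task operators).** Put

$$
S=\mathbb E\,f_1\otimes f_1,\qquad \hat S=\frac1T\sum_t f_t\otimes f_t,\qquad \tilde S=\frac1T\sum_t\hat f_t\otimes\hat f_t .
$$

The eigenvalues of $S$ are $\lambda_1\ge\lambda_2\ge\cdots$. The top-$k$ projectors of $S$ and $\tilde S$ are $P=P_k$ and $\tilde P_k$, with ties broken arbitrarily, and $Q=I-P$.

**Assumption 3.2 (Boundedness and gap).** Almost surely $\|f_t\|\le B$. Moreover $\lambda_k\ge a>b\ge\lambda_{k+1}$. We write $\gamma=a-b$.

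**Assumption 3.3 (Per-task accuracy).** For deterministic $\eta_1\le\dots\le\eta_T$, the event that $\|\hat f_t-f_t\|\le\eta_t$ for all $t$ has probability at least $1-\delta/2$.

The hypotheses of (1) imply both assumptions, with $a=\lambda_k$ and $b=\lambda_{k+1}$. Define

$$
x=\frac{a+b}2,\qquad W=|S-x|^{-1/2},\qquad d=\max\Big\{1,\ \frac{\gamma^2}{4a}\sum_j\frac{\lambda_j}{(\lambda_j-x)^2}\Big\}.
$$

The number $d$ is a weighted count of the eigenvalues near the gap. Since no eigenvalue lies in $(b,a)$,

$$
\|W\|^2\le 2/\gamma,\qquad \|WSW\|\le 2a/\gamma,\qquad d\le \operatorname{tr}(S)/a.\tag{3}
$$

Both upper bounds rest on the next two lemmas. The first allows weights that depend on the data. The second is a form of the relative tan 2Θ theorem of Grubišić et al. (2010).

**Lemma 3.4 (Concentration near the gap).** Let $w_t:\mathcal H\to[0,\infty)$ be measurable, with $\sum_t w_t(f)=1$ and $w_t(f)\|f\|^2\le\rho$ whenever $\|f\|\le B$. Put

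$$
S_w=\sum_tw_t(f_t)f_t\otimes f_t,\qquad \Delta_w=W(S_w-S)W,\qquad v=\rho a/\gamma^2 .
$$

Under Assumption 3.2, with probability at least $1-\delta/4$,

$$
\|\Delta_w\|\le C\big(\sqrt{vL_d}+vL_d\big),\qquad \|\Delta_wP\|\le C\big(\sqrt{vL_{k\wedge d}}+vL_{k\wedge d}\big).
$$

**Lemma 3.5 (Relative perturbation).** Let $A$ be compact and positive semidefinite, let $\Delta=W(A-S)W$, and let $0<\kappa\le1$. Suppose $P\Delta P\succeq-(1-\kappa)P$ and $Q\Delta Q\preceq(1-\kappa)Q$. Then the top-$k$ projector $P'$ of $A$ is unique, and

$$\|P'-P\|\le\|Q\Delta P\|/(2\kappa).$$

**Theorem 3.6 (Sharp two-level convergence).** Under Assumptions 3.2–3.3, with probability at least $1-\delta$,

$$
\|\tilde P_k-P_k\|\le\frac{C}{\gamma}\Big(B\sqrt{\frac{aL}{T}}+\sqrt a\,\bar\eta+\overline{\eta^2}\Big).\tag{4}
$$

One may always take $L=L_d$. If $T\ge C_0B^2aL_d/\gamma^2$, one may take $L=L_{k\wedge d}$.

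For $a=\lambda_k$ we have $a\le B^2/k$, and (3) gives $aL_d\le 2B^2\log(2/\delta)$. So (4) always implies (1), up to an absolute constant.

**Corollary 3.7 (Centered covariance).** Replace $S$ and $\tilde S$ by the population and empirical centered covariances. Then Theorem 3.6 holds with probability $1-2\delta$ and larger absolute constants.

**Optimality.** From now on, lower bounds assume $\delta\le1/4$. An *experiment with law $\mu$* consists of independent pairs $(f_t,\hat f_t)$ with $f_t\sim\mu$ and $\|\hat f_t-f_t\|\le\eta_t$ almost surely.

For a class $\mathcal M$ of laws, let $\mathfrak R(\mathcal M)$ be the infimum of those $\varepsilon$ for which some estimator $\hat P(\hat f_1,\dots,\hat f_T)$ satisfies

$$\Pr(\|\hat P-P_k\|>\varepsilon)\le\delta$$

in every experiment with law in $\mathcal M$. The estimator may depend on $\mathcal M$ and $(\eta_t)$. Define $\mathfrak R^{\rm sym}\ge\mathfrak R$ in the same way, allowing only estimators that are invariant under permutations of their inputs. This describes a user who does not know which model has which accuracy.

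Statements about $\mathfrak R^{\rm sym}$ assume $\eta_T\le2B$. Projecting each $\hat f_t$ onto the ball of radius $B$ always arranges this.

**Proposition 3.8 (Lower bounds at a fixed spectrum).** Let $\mathcal M_\lambda$ contain the laws on the ball of radius $B$ with a given spectrum $(\lambda_j)$. Suppose $\sum_j\lambda_j\le B^2/2$ and $\lambda_k=a>\lambda_{k+1}=b\ge\beta a$, where $\beta>0$. Let $n_+$ and $n_-$ be the multiplicities of $a$ and $b$. There is $c_\beta>0$, depending only on $\beta$, such that:

- (i) $\mathfrak R(\mathcal M_\lambda)\ge c_\beta\min\{1,\ \gamma^{-1}B\sqrt{aL_{n_+\wedge n_-}/T}\}$.
- (ii) $\mathfrak R(\mathcal M_\lambda)\ge1/2$ if $T\le c_\beta B^2aL_{n_-}/\gamma^2$.
- (iii) $\mathfrak R^{\rm sym}(\mathcal M_\lambda)\ge c_\beta\min\{1,\ \gamma^{-1}(\sqrt a\,\bar\eta+\overline{\eta^2})\}$. If the $\eta_t$ are equal, this also holds for $\mathfrak R$.

For the remaining statements, fix $\sigma\le B$ and $0<b<a$ with $r:=\sigma^2/a\ge32k$. Let

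$$
\mathcal M=\{\mu:\ \|f\|\le B\text{ a.s.},\ \operatorname{tr}S\le\sigma^2,\ \lambda_k\ge a,\ \lambda_{k+1}\le b\}.
$$

For $\sigma=B$ the trace constraint is automatic.

**Theorem 3.9 (Minimax rate).** Suppose $b\ge\beta a$, and put $T_0=B^2aL_r/\gamma^2$. If $T\le c_\beta T_0$, then $\mathfrak R(\mathcal M)\ge1/2$. If $T\ge C_0T_0$, then

$$
\mathfrak R^{\rm sym}(\mathcal M)\asymp_\beta\min\Big\{1,\ \frac1\gamma\Big(B\sqrt{\frac{a\log(2k/\delta)}T}+\sqrt a\,\bar\eta+\overline{\eta^2}\Big)\Big\},
$$

and PCA attains this rate. If the $\eta_t$ are equal, $\mathfrak R(\mathcal M)$ has the same order.

Thus $\log r$ decides whether recovery is possible, while $\log k$ enters its accuracy. When the two are far apart, the error drops abruptly. Write $K(a,b)=a\log(a/b)-a+b$.

**Theorem 3.10 (All-or-nothing threshold).** Fix $b/a\in(0,1)$ and $\epsilon\in(0,1)$. Let $r\to\infty$ with $\log k=o(\log r)$ and $\overline{\eta^2}=o(a)$. Put

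$$
T^\star=\frac{B^2\log r}{K(a,b)} .
$$

- (i) If $T\ge(1+\epsilon)T^\star$, then $\|\tilde P_k-P_k\|\to0$ in probability, uniformly over experiments with law in $\mathcal M$.
- (ii) If $T\le(1-\epsilon)T^\star$, then every estimator has error at least $1/2$ with probability $1-o(1)$ for some law in $\mathcal M$, even when $\hat f_t=f_t$.

The last result allows the estimator to use the error level of each model.

**Theorem 3.11 (Optimal use of unequal accuracies).**

(i) Suppose Assumptions 3.2–3.3 hold and $\operatorname{tr}S\le\sigma^2\le B^2$. With probability at least $1-\delta$,

$$
\|\check P_k-P_k\|\le C\sqrt{aL}\;\Psi/\gamma .
$$

One may always take $L=L_d$. If $C_0\Psi^2aL_d\le\gamma^2$, one may take $L=L_{k\wedge d}$.

(ii) For every list $(\eta_t)$, and with no restriction on $b/a$,

$$
\mathfrak R(\mathcal M)\ge c\min\{1,\ \sqrt a\,\Psi/\gamma\}.
$$

Hence $\mathfrak R(\mathcal M)\asymp_{k,\delta}\sqrt a\,\Psi/\gamma$ whenever the right side is at most $(C_0L_r)^{-1/2}$.

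Taking $m=\lceil T/2\rceil$ in (2) gives $\Psi\le B\sqrt{2/T}+\eta_{\lceil T/2\rceil}$. So even this crude estimate replaces both error terms of (1) by one involving only the median error.

## 4 Results across Spectra and Error Profiles

**Decaying spectra.** Suppose $\lambda_j=\lambda_1j^{-\alpha}$ with $\alpha>1$, or $\lambda_j\propto e^{-\alpha j}$ with $\alpha>0$, and suppose $\sum_j\lambda_j\le B^2/2$. Then $d\le C_\alpha$ for every $k$ (Appendix B.4). Theorem 3.6 and Proposition 3.8 therefore match for all $k$, $T$, $\delta$ and $(\eta_t)$. For the power law with $\lambda_1\asymp B^2$,

$$
\mathfrak R^{\rm sym}(\mathcal M_\lambda)\asymp_\alpha\min\Big\{1,\ k^{1+\alpha/2}\Big(\sqrt{\frac{\log(2/\delta)}T}+\frac{\bar\eta}B\Big)+k^{1+\alpha}\frac{\overline{\eta^2}}{B^2}\Big\}.
$$

Bound (1) has $k^{1+\alpha}$ in all three terms. It asks for order $k^{2+2\alpha}$ tasks, while order $k^{2+\alpha}$ is necessary and sufficient.

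**A few exact models among many inexact ones.** Let $m$ predictors be exact and let the others have error level $\eta$. Suppose $T\ge2mB^2/\sigma^2$ and $\sigma\le\eta\sqrt m\le B^2/\sigma$. The inner minimum in (2) is $\min\{s/\sqrt m,\ s/\sqrt T+\sigma\eta/s\}$. Splitting at $s^2=\sigma\eta\sqrt m$ gives

$$\Psi\asymp\sqrt{\sigma\eta}\;m^{-1/4}.$$

Now take $\eta=B/\sqrt m$ with $m$ large, and fix $k$, $\delta$ and $b/a$. Algorithm 1 has error of order $\gamma^{-1}\sqrt{a\sigma B/m}$. By Proposition 3.8, every symmetric estimator has worst-case error at least of order $\gamma^{-1}B\sqrt{a/m}$, and so does every estimator that uses only the exact models. The gain is a factor $\sqrt{B/\sigma}$.

**Polynomially growing errors.** Let $\eta_t=\eta_1t^q$ with $q>0$ and $0<\eta_1\le\sigma$, and let $T^{q+1/2}\ge B^2/(\sigma\eta_1)$. Balancing the two terms in (2) gives

$$\Psi\asymp_q\max_{s\in\{\sigma,B\}}\big(s^{2q-1}\sigma\eta_1\big)^{1/(2q+1)}.$$

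For $q\le1/2$, the optimal rate does not depend on $B$.

## 5 Discussion

When the quality of individual models is unknown and the eigenvalues at the gap are comparable, the results justify plain PCA. It attains the optimal rate and the optimal constant in the required number of tasks. Its error floor $(\sqrt{\lambda_k}\,\bar\eta+\overline{\eta^2})/\gamma_k$ cannot be lowered without more information. Knowing the accuracy of each model is enough to lower it. Inaccurate models then remain useful, because they reveal the rare predictors of large norm.

## Appendix A: Theoretical Analysis of the Estimators

We use two inequalities for independent self-adjoint Hilbert–Schmidt operators $X_t$ (Minsker, 2017; Tropp, 2015, Theorems 7.7.1 and 7.2.1).

**Bernstein.** Suppose $\mathbb EX_t=0$ and $\|X_t\|\le U$, and suppose $\sum_t\mathbb EX_t^2$ has norm at most $\nu$ and trace at most $n\nu$. For $y\ge\sqrt\nu+U/3$,

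$$
\Pr\Big(\Big\|\sum_tX_t\Big\|>y\Big)\le8(n+1)\exp\Big(-\frac{y^2/2}{\nu+Uy/3}\Big).\tag{5}
$$

**Chernoff.** Suppose $0\preceq X_t\preceq UI$, and suppose $\sum_t\mathbb EX_t$ has norm at most $\nu$ and trace at most $n\nu$. For $y\ge\nu+U$,

$$
\Pr\Big(\Big\|\sum_tX_t\Big\|>y\Big)\le2(n+1)e^{-K(y,\nu)/U}.\tag{6}
$$

To obtain these forms from Tropp's, adjoin a coordinate on which the summands vanish and the dominating matrix equals $\nu$. They pass to $\mathcal H$ by compression to increasing finite-dimensional subspaces, which preserves the hypotheses.

### A.1 The two lemmas

*Proof of Lemma 3.4.* Let $z_t=w_t(f_t)^{1/2}Wf_t$. The $f_t$ have a common law and the weights sum to one, so $\sum_t\mathbb E\,z_t\otimes z_t=WSW$. Thus $\Delta_w$ is the centered sum of the $z_t\otimes z_t$. By (3) and $\gamma\le a$, we have $\|z_t\|^2\le2\rho/\gamma\le2v$.

For $\Pi\in\{I,P\}$, put $Y_t=\Pi z_t\otimes\Pi z_t$. Then

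$$
\sum_t\mathbb EY_t^2\preceq\frac{2\rho}\gamma\,\Pi WSW\Pi\preceq4v\,\Pi .
$$

Cauchy–Schwarz gives $\|Wf\|^4\le\|f\|^2\|W^2f\|^2$. Hence

$$
\sum_t\mathbb E\|z_t\|^4\le\rho\operatorname{tr}(W^4S)\le4vd.\tag{7}
$$

The trace of $\sum_t\mathbb EY_t^2$ is therefore at most $4vd$ for $\Pi=I$, and at most $4v(k\wedge d)$ for $\Pi=P$.

For the off-diagonal block, put $p_t=Pz_t$, $q_t=Qz_t$ and $Y_t=p_t\otimes q_t+q_t\otimes p_t$. Now

$$Y_t^2=\|q_t\|^2p_t\otimes p_t+\|p_t\|^2q_t\otimes q_t .$$

Thus $\sum_t\mathbb EY_t^2$ is block diagonal with norm at most $4v$. Its two blocks have equal trace, and one has rank at most $k$. Together with (7), this bounds the trace by $8v(k\wedge d)$.

In all three cases, centering decreases $\mathbb EY_t^2$ and leaves summands of norm at most $4v$. Apply (5) three times, with failure probability $\delta/12$ each, and use $\|\Delta_wP\|\le\|P\Delta_wP\|+\|Q\Delta_wP\|$. ∎

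*Proof of Lemma 3.5.* We have $W(A-x)W=P-Q+\Delta$. Put $\theta=\|Q\Delta P\|/(2\kappa)$. For $u\in\mathcal H$, let $p=\|W^{-1}Pu\|$ and $q=\|W^{-1}Qu\|$. Then

$$
\langle Pu,(A-x)Pu\rangle\ge\kappa p^2,\qquad\langle Qu,(x-A)Qu\rangle\ge\kappa q^2,\qquad|\langle Qu,APu\rangle|\le2\kappa\theta pq .
$$

By the min–max principle, $\lambda_k(A)>x>\lambda_{k+1}(A)$, which gives uniqueness. Orthogonal projectors are at distance at most 1, so we may assume $\theta<1$. With $\Gamma=\theta^2P-Q$,

$$
\langle\Gamma u,(A-x)u\rangle\ge\kappa\theta^2p^2+\kappa q^2-2(1-\theta^2)\kappa\theta pq\ge0 .
$$

Take $u$ in the range of $P'$ and let $u(s)=e^{s(A-x)}u$. The last display shows that $\langle\Gamma u(s),u(s)\rangle$ is nondecreasing in $s$. It tends to $0$ as $s\to-\infty$, so it is nonnegative at $s=0$. This says $\|Qu\|\le\theta\|Pu\|$. Since $P$ and $P'$ have the same finite rank, $\|P'-P\|=\|QP'\|\le\theta$. ∎

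### A.2 Proofs of Theorem 3.6 and Corollary 3.7

Write the right side of (4) as $C\varepsilon$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise (4) is trivial.

**(i) Sampling of tasks.** Apply Lemma 3.4 with $w_t=1/T$ and $\rho=B^2/T$, so that $S_w=\hat S$. In both cases of the theorem, $vL_d$ is small: it is at most $\varepsilon^2$ in the first and at most $1/C_0$ in the second. Thus, with probability $1-\delta/4$,

$$\|\Delta_w\|\le1/4,\qquad\|\Delta_wP\|\le C\varepsilon .$$

**(ii) Training errors.** Let

$$G=\sup_{\|u\|\le1}\frac1T\sum_t\eta_t|\langle u,Wf_t\rangle| .$$

On the event of Assumption 3.3, expanding $\langle u,W\hat f_t\rangle^2$ gives

$$\|W(\tilde S-\hat S)W\|\le2\|W\|G+\|W\|^2\,\overline{\eta^2}.$$

By (3), $\mathbb E|\langle u,Wf_t\rangle|\le\sqrt{2a/\gamma}$. Symmetrization with independent signs $\xi_t$ and the contraction principle give

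$$
\mathbb EG\le\bar\eta\sqrt{\frac{2a}\gamma}+\frac2T\,\mathbb E\Big\|\sum_t\xi_t\eta_tWf_t\Big\|\le\sqrt{\frac2\gamma}\Big(\sqrt a\,\bar\eta+2B\sqrt{\overline{\eta^2}/T}\Big).
$$

Changing $f_t$ changes $G$ by at most $\eta_t\|W\|B/T$. By McDiarmid's inequality, $G\le\mathbb EG+C\|W\|B(\overline{\eta^2}L_1/T)^{1/2}$ with probability $1-\delta/4$. The arithmetic–geometric mean inequality now yields

$$
\|W(\tilde S-\hat S)W\|\le\frac C\gamma\Big(\sqrt a\,\bar\eta+\overline{\eta^2}+\frac{B^2L_1}T\Big).\tag{8}
$$

Since $B^2L_1/(T\gamma)\le vL\le\varepsilon^2$, this is at most $C\varepsilon$.

**(iii) Conclusion.** With probability $1-\delta$, all three events hold. Then $\Delta=W(\tilde S-S)W$ satisfies $\|\Delta\|\le1/2$ and $\|Q\Delta P\|\le C\varepsilon$. Lemma 3.5 with $\kappa=1/2$ proves the theorem.

For the corollary, the true predictors are $f_t-\mathbb Ef_1$, of norm at most $2B$. The learned ones are $\hat f_t-T^{-1}\sum_i\hat f_i$. By McDiarmid's inequality, $\|T^{-1}\sum_if_i-\mathbb Ef_1\|\le CB\sqrt{L_1/T}$ with probability $1-\delta/2$. So Assumption 3.3 holds with $2\delta$ in place of $\delta$ and with levels $\eta_t+\bar\eta+CB\sqrt{L_1/T}$. Substituting these into (4) adds at most $C(\varepsilon+\varepsilon^2)$. ∎

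### A.3 Proof of Theorem 3.11(i)

We may assume that $\varepsilon=\sqrt{aL}\,\Psi/\gamma$ is below a small absolute constant. Since $\gamma\le a\le\sigma^2$, this gives $\Psi\le\sqrt a/4\le\sigma/4$ and $\Psi^2L_1\le\sigma^2$. The choice of $m_j$ ensures

$$
s_j^2/m_j\le\Psi^2,\qquad\eta_t\le2^j\Psi\le s_j/4\quad\text{for }t\le m_j.\tag{9}
$$

The cutoffs satisfy $\sum_j\chi_j^2=1$. Also, $\chi_j(s)=0$ if $j\ge1$ and $s\le s_j/2$, or if $j<J$ and $s\ge2s_j$. Finally, $B<2s_J$.

**(i) Sampling of tasks.** Replacing $\hat f_t$ by $f_t$ in $\check S$ gives $S_w$ with

$$w_t(f)=\sum_j\chi_j(\|f\|)^2\,\mathbf 1\{t\le m_j\}/m_j .$$

These weights sum to one. By (9) and the support properties, $w_t(f)\|f\|^2\le4\Psi^2$ for $\|f\|\le B$. As in A.2, Lemma 3.4 gives $\|\Delta_w\|\le1/4$ and $\|\Delta_wP\|\le C\varepsilon$ with probability $1-\delta/4$. In particular, $\|WS_wW\|\le3a/\gamma$.

**(ii) Training errors.** For $0<\|g\|\le\|f\|$,

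$$
\|F_j(f)-F_j(g)\|\le\|f-g\|+\frac{\pi}{2\log2}\,\|g\|\log\frac{\|f\|}{\|g\|}\le4\|f-g\| .
$$

So $F_j$ is 4-Lipschitz. For $j\ge1$ and $t\le m_j$, (9) shows that $F_j(f_t)=F_j(\hat f_t)=0$ unless $s_j/4<\|f_t\|\le4s_j$. On the event of Assumption 3.3, it follows that

$$
\mathcal E^2:=\sum_j\frac1{m_j}\sum_{t\le m_j}\|F_j(\hat f_t)-F_j(f_t)\|^2\le16\Psi^2\Big(1+\sum_tZ_t\Big),
$$

where

$$
Z_t=\sum_{j=1}^J\frac{4^j}{m_j}\,\mathbf 1\{t\le m_j,\ s_j/4<\|f_t\|\le4s_j\}.
$$

The $Z_t$ are independent. Each has at most four nonzero terms, so $0\le Z_t\le4\Psi^2/\sigma^2$ by (9). Summing a geometric series,

$$
\sum_t\mathbb EZ_t\le\mathbb E\sum_{j\ge1}4^j\,\mathbf 1\{2^j<4\|f_1\|/\sigma\}\le\frac{64}{3}\,\frac{\mathbb E\|f_1\|^2}{\sigma^2}\le22 .
$$

The scalar Bernstein inequality gives $\sum_tZ_t\le C(1+\Psi^2L_1/\sigma^2)\le C$ with probability $1-\delta/4$. Hence $\mathcal E\le C\Psi$, whatever the number of scales.

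**(iii) Conclusion.** Expanding the quadratic forms and applying Cauchy–Schwarz over the pairs $(j,t)$,

$$
\|W(\check S-S_w)W\|\le2\|WS_wW\|^{1/2}\|W\|\mathcal E+\|W\|^2\mathcal E^2\le C\,\frac{\sqrt a\,\Psi+\Psi^2}{\gamma}\le C\varepsilon .
$$

A union bound and Lemma 3.5 with $\kappa=1/2$ finish the proof. ∎

## Appendix B: Lower Bounds and the Threshold

### B.1 Proofs of Proposition 3.8 and Theorem 3.9

We start with a standard testing bound. Suppose the projectors $P^{(0)},\dots,P^{(n)}$ of laws $\mu_0,\dots,\mu_n$ in the class are at pairwise distance at least $2\varepsilon$, and

$$
T\max_i\mathrm{KL}(\mu_i\|\mu_0)<\tfrac14\log(n/\delta).\tag{10}
$$

Then $\mathfrak R\ge\varepsilon$. Suppose otherwise, and take $\hat f_t=f_t$. For some estimator, the disjoint events $A_i=\{\|\hat P-P^{(i)}\|<\varepsilon\}$ satisfy $\mu_i^T(A_i)\ge1-\delta$. So $\mu_0^T(A_i)\le\delta/n$ for some $i\ge1$. Data processing gives $T\,\mathrm{KL}(\mu_i\|\mu_0)\ge(1-\delta)\log(n/\delta)-\log2$. This contradicts (10), because $\delta\le1/4$. Note also that $L_n\le\frac32\log(n/\delta)$.

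**Part (i).** For complex $z$ with $|z|<1$, consider the Poisson kernel

$$p_z(\varphi)=\frac{1-|z|^2}{2\pi|1-\bar ze^{\mathrm i\varphi}|^2},\qquad 0\le\varphi<2\pi .$$

Integrating a harmonic function against $p_z$ evaluates it at $z$. Applying this to $\zeta\mapsto\zeta$ and $\zeta\mapsto\log|1-\bar w\zeta|^2$ gives $\mathbb Ee^{\mathrm i\varphi}=z$ and

$$
\mathrm{KL}(p_z\|p_w)=\log\frac{|1-\bar wz|^2}{(1-|z|^2)(1-|w|^2)}\le\frac{|z-w|^2}{(1-|z|^2)(1-|w|^2)} .
$$

In a plane, spread mass $(a+b)/B^2$ over the points $B(\cos\frac\varphi2,\sin\frac\varphi2)$ according to $p_z$. Take $z=\varrho e^{2\mathrm i\theta}$ with $\varrho=\gamma/(a+b)$. The resulting second moment has eigenvalues $a$ and $b$, and its top eigenvector is at angle $\theta$.

Use $n=n_+\wedge n_-$ orthogonal planes. Realize each remaining eigenvalue $\lambda_j$ by an atom of norm $B$ and mass $\lambda_j/B^2$ in a new orthogonal direction. Put the remaining mass at $0$. Let $\mu_0$ have angle $0$ in every plane, and let $\mu_i$ have angle $\theta\in(0,\pi/2]$ in plane $i$ only.

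The projectors are at pairwise distance $\sin\theta$. Since $1-\varrho^2\ge\beta$,

$$\mathrm{KL}(\mu_i\|\mu_0)\le\frac{4\gamma^2\sin^2\theta}{\beta^2aB^2}.$$

So (10) holds for $\sin\theta=c\beta\min\{1,\gamma^{-1}B\sqrt{aL_n/T}\}$.

**Part (ii).** Let $\mu_0$ put mass $\lambda_j/B^2$ on each $Be_j$ and the rest on $0$. For $1\le i\le n_-$, obtain $\mu_i$ by exchanging the masses at $Be_k$ and $Be_{k+i}$. The projectors are at pairwise distance $1$, and

$$\mathrm{KL}(\mu_i\|\mu_0)=\gamma\log(a/b)/B^2\le\gamma^2/(\beta aB^2).$$

Apply (10).

**Part (iii).** We may assume $\bar\eta>0$. We build two laws that can produce identical observations, and then fit the required errors to the given list.

*A random error size.* Let $U$ be uniform on $(0,1)$. Set $R=\tau\eta_{T+1-\lceil4TU\rceil}$ if $U\le1/4$, and $R=0$ otherwise. Then $\mathbb ER=\tau\bar\eta/4$ and $\mathbb ER^2=\tau^2\overline{\eta^2}/4$. Choose the largest $\tau\le1/8$ for which

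$$M:=\sqrt a\,\mathbb ER+\mathbb ER^2\le\beta\gamma/8 .$$

Then $R\le B/4$ and $M\ge c\beta\min\{\gamma,\sqrt a\,\bar\eta+\overline{\eta^2}\}$.

Let $s>0$ solve $s^2+\mathbb E(s+R)^2=a+b$, and put $D=2s\,\mathbb ER+\mathbb ER^2$. Since $s\le\sqrt a$, we have $D\le2M\le\gamma/4$. This gives $s\ge\sqrt a/2$, and so $D\ge M$. Because $\operatorname{Var}R\le b$,

$$
4s^2(s+\mathbb ER)^2=(a+b)^2-D^2-4s^2\operatorname{Var}R\ge\gamma^2-D^2 .
$$

Hence there are symmetric random signs $\xi_1,\xi_2$ with

$$\mathbb E\xi_1\xi_2=\frac{\sqrt{\gamma^2-D^2}}{2s(s+\mathbb ER)} .$$

*Two laws.* Let $z=\sum_{j\ne k,k+1}\pm\sqrt{\lambda_j}\,e_j$ with independent signs, and let $R_1,R_2$ be copies of $R$. Take $z$, $R_1$, $R_2$ and $(\xi_1,\xi_2)$ independent. Define

$$
y=z+(s+R_1)\xi_1e_k+(s+R_2)\xi_2e_{k+1},
$$
$$
f^{(1)}=y-R_2\xi_2e_{k+1},\qquad f^{(2)}=y-R_1\xi_1e_k .
$$

Both $f^{(i)}$ have norm at most $B/\sqrt2+B/4\le B$. On $\operatorname{span}(e_k,e_{k+1})$ their second moments are

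$$
\Sigma_\pm=\frac12\begin{pmatrix}a+b\pm D&\sqrt{\gamma^2-D^2}\\ \sqrt{\gamma^2-D^2}&a+b\mp D\end{pmatrix}.
$$

These have eigenvalues $a$ and $b$, so both laws lie in $\mathcal M_\lambda$. The top projectors of the blocks are $(\Sigma_\pm-b)/\gamma$. Therefore $\|P^{(1)}-P^{(2)}\|=D/\gamma$.

Give an estimator $T$ independent copies of $y$. For one of the two laws, say the first, its error is at least $D/(2\gamma)$ with probability at least $1/2$. If the $\eta_t$ are equal, the pairs $(f_t^{(1)},y_t)$ already form an experiment, and we are done.

*Fitting the list.* Daniels (1945) proved that the order statistics of $T$ independent uniform variables satisfy

$$\Pr\big(U_{(i)}\ge\alpha i/T\text{ for all }i\big)=1-\alpha\qquad(0<\alpha<1).$$

Take $\alpha=1/4$. On an event of probability $3/4$, the $i$-th largest of the errors $R_{2,t}$ is then at most $\eta_{T+1-i}$ for every $i$. Given this event, the estimator fails with probability at least $(1/2-1/4)/(3/4)=1/3$.

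Fix a realization of $(R_{2,t})_t$ from this event with conditional failure probability at least $1/3$. Conditionally, the pairs $(f^{(1)}_t,y_t)$ remain independent and the law of $f_t^{(1)}$ is unchanged. Sorting the pairs by $R_{2,t}$ produces an experiment with levels $(\eta_t)$. Sorting does not affect a symmetric estimator, so $\mathfrak R^{\rm sym}\ge D/(2\gamma)\ge M/(2\gamma)$. ∎

*Proof of Theorem 3.9.* The upper bound is Theorem 3.6 with $d\le r$. For the lower bounds, take the spectrum with $k$ eigenvalues equal to $a$ and $n=\lfloor r/4\rfloor$ equal to $b$. Its trace is at most $\sigma^2/2$. Moreover $n\ge k$ and $L_n\asymp L_r$. Apply Proposition 3.8. ∎

### B.2 Proof of Theorem 3.10

**Part (i).** Choose $b'\in(b,a)$, with $b'/a$ fixed, such that $(1+\epsilon)K(b',b)\ge(1+\epsilon/2)K(a,b)$. Since $B^2/T=o(a)$, inequality (6) applies to $Q\hat SQ$ for large $r$. It gives

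$$
\Pr(\|Q\hat SQ\|>b')\le2(\sigma^2/b+1)\,r^{-1-\epsilon/2}\to0 .
$$

Define $x$ and $W$ using the pair $(a,b')$. Let $\hat\Delta=W(\hat S-S)W$ and $\kappa=(a-b')/(4a)$. We have $QW^2Q\succeq Q/a$. So, when $\|Q\hat SQ\|\le b'$,

$$
Q-Q\hat\Delta Q=QW(x-\hat S)WQ\succeq2\kappa Q .
$$

In Lemma 3.4, $v=O(1/\log r)$, so $vL_k\to0$ for each fixed $\delta$. Hence $\|\hat\Delta P\|\to0$ in probability. The derivation of (8) used no smallness condition, and $\bar\eta^2\le\overline{\eta^2}=o(a)$. Hence $\|W(\tilde S-\hat S)W\|\to0$ in probability as well. All these estimates are uniform, and Lemma 3.5 with the fixed constant $\kappa$ concludes the proof.

**Part (ii).** Let $n=\lfloor r/4\rfloor$. The reference law $\mu_0$ puts mass $a/B^2$ on $Be_j$ for $j<k$, mass $b/B^2$ on $Be_{k+i}$ for $1\le i\le n$, and the remaining mass $p\ge1/2$ on $0$. Obtain $\mu_i\in\mathcal M$ by moving mass $\gamma/B^2$ from $0$ to $Be_{k+i}$.

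The projectors $P^{(1)},\dots,P^{(n)}$ are at pairwise distance 1. So the events $A_i=\{\|\hat P-P^{(i)}\|<1/2\}$ are disjoint, and $\mu_0^T(A_i)\le1/n$ for some $i$.

Under $\mu_i$, the variable $\log(d\mu_i/d\mu_0)$ equals $\log(a/b)$ with probability $a/B^2$, equals $\log(1-\gamma/(pB^2))$ with probability $p-\gamma/B^2$, and vanishes otherwise. Since $a/B^2\le1/r\to0$, its mean is $(1+o(1))K(a,b)/B^2$ and its second moment is $O(a/B^2)$.

The log-likelihood ratio of the whole sample thus has mean at most $(1-\epsilon+o(1))\log r$ and variance $O(\log r)$. By Chebyshev's inequality and a change of measure,

$$
\mu_i^T(A_i)\le o(1)+r^{1-\epsilon/2}\mu_0^T(A_i)=o(1).\qquad∎
$$

### B.3 Proof of Theorem 3.11(ii)

Let $s$ attain the maximum in (2), and let $N=\#\{t:\eta_t<s\Psi/(2\sigma)\}$. If $N\ge1$, taking $m=N$ gives $\Psi\le s/\sqrt N+\Psi/2$. So in all cases

$$N\le4s^2/\Psi^2.\tag{11}$$

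**The laws.** Put $h=\min\{\Psi/100,\gamma/\sqrt a\}$ and $n=\lfloor\sigma^2/(32b)\rfloor$. Then $h^2\le\gamma$ and $\sigma^2/64\le nb\le\sigma^2/32$.

Let $U_1,\dots,U_n$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. Their variance is $\nu=1/3-2/\pi^2$, which lies in $(1/8,2/\pi^2)$. Let $\xi_1,\dots,\xi_k$ be uniform signs, and let $\zeta$ be Bernoulli with mean $\sigma^2/s^2$. Take all these variables independent. For $\omega\in\{\pm1\}^n$, set $u_\omega=n^{-1/2}\sum_j\omega_je_{k+j}$ and

$$
g=\sqrt a\sum_{i\le k}\xi_ie_i+h\xi_ku_\omega+\sqrt{b/\nu}\sum_{j\le n}U_je_{k+j},\qquad f=\frac s\sigma\,\zeta g .
$$

We have $\|g\|^2\le ka+2h^2+16nb\le\sigma^2$. Thus $\|f\|\le B$, and $S_\omega=\mathbb Ef\otimes f=\mathbb Eg\otimes g$ has trace at most $\sigma^2$. On the invariant plane $\operatorname{span}(e_k,u_\omega)$ it equals

$$
\begin{pmatrix}a&\sqrt a\,h\\ \sqrt a\,h&b+h^2\end{pmatrix}.
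$$

The larger eigenvalue of this matrix is at least $a$. The smaller is at most $b$, because the matrix is a rank-one perturbation of $\operatorname{diag}(0,b)$. The other nonzero eigenvalues of $S_\omega$ are $a$, repeated $k-1$ times, and $b$, repeated $n-1$ times. So the law lies in $\mathcal M$. Its projector satisfies

$$
\langle P_\omega e_k,e_{k+j}\rangle=\frac{\vartheta\,\omega_j}{\sqrt n},\qquad\vartheta=\frac{\sqrt a\,h}{\sqrt{(\gamma-h^2)^2+4ah^2}}\ge\frac{\sqrt a\,h}{\sqrt5\,\gamma}.\tag{12}
$$

**The learned predictors.** For $t\le N$, let $\hat f_t=f_t$. For $t>N$, obtain $\hat f_t$ by deleting the term $h\xi_ku_\omega$ from $g$. This causes an error of at most $sh/\sigma\le\eta_t$, and makes the law of $\hat f_t$ independent of $\omega$.

**Neighboring hypotheses.** Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The square root of the density of $U_j$ has a derivative of squared $L^2$ norm $\pi^2/4$. So a shift by $y$ has $H^2\le\pi^2y^2/4$.

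Given $\zeta=1$ and the signs, flipping $\omega_j$ amounts to shifting $U_j$ by $2h\sqrt{\nu/(nb)}$. Each exact observation therefore contributes

$$
H^2\le\frac{\sigma^2}{s^2}\cdot\frac{\pi^2\nu h^2}{nb}\le\frac{128h^2}{s^2}.
$$

By (11) and subadditivity over products, the full samples have $H^2\le512h^2/\Psi^2<1/16$. Their total variation distance is at most $H<1/4$.

**Assouad's argument.** Let $\hat\omega_j$ be the sign of $\langle\hat Pe_k,e_{k+j}\rangle$, and let $X$ be the fraction of incorrect signs. For uniform $\omega$, each sign is wrong with probability at least $3/8$. Hence some $\omega$ has $\mathbb EX\ge3/8$, which implies $\Pr(X\ge1/8)\ge2/7>\delta$. By (12),

$$\|\hat P-P_\omega\|\ge\|(\hat P-P_\omega)e_k\|\ge\vartheta\sqrt X .$$

Thus $\mathfrak R(\mathcal M)\ge\vartheta/\sqrt8\ge c\min\{1,\sqrt a\,\Psi/\gamma\}$. ∎

### B.4 The value of $d$ for decaying spectra

Take $a=\lambda_k$ and $b=\lambda_{k+1}$, and let constants depend on $\alpha$. For the power law, $b/a\ge2^{-\alpha}$ and $\gamma\asymp a/k$. Split the sum defining $d$, including its prefactor, into three ranges.

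- For $k/2\le j\le2k$, we have $\lambda_j\asymp a$ and $|\lambda_j-x|\gtrsim\gamma(1+|j-k|)$. These terms contribute $O(1)$.
- For $j<k/2$, we have $\lambda_j-x\asymp\lambda_j$. Each term is $O(k^{-2})$.
- For $j>2k$, we have $x-\lambda_j\asymp a$ and $\sum_{j>2k}\lambda_j\lesssim ka$. These terms contribute $O(1/k)$.

For exponential decay, $b/a=e^{-\alpha}$ and the $j$-th term is $O(e^{-\alpha|j-k|})$. ∎

## Appendix C

### C.1 Related Work

With exact predictors, (1) is essentially the kernel PCA bound of Zwald and Blanchard (2005). Weighting the perturbation by $W$ follows the relative perturbation approach of Reiß and Wahl (2020) and Jirak and Wahl (2022). Combined with (5), such techniques give the order $B\sqrt{\lambda_k/T}/\gamma_k$ up to a logarithm. The lower bound of Allen-Zhu and Li (2017) also has this order, and our use of orthogonal planes in Proposition 3.8(i) is in the spirit of their construction. We do not claim this order as new. For exact data, our contributions are its attainment without a dimension logarithm for decaying spectra, the necessity of the two different logarithms, and the threshold constant.

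Duchi et al. (2022) choose optimal task weights for unequal mean-zero noise. Cai, Chakraborty and Kpotufe (2026) remove the dependence on $\lambda_1$ in parametric multitask models, and leave approximately shared subspaces and unequal tasks outside their scope. Vaswani and Narayanamurthy (2017) treat noise that depends linearly on the signal. Awasthi, Chen and Vijayaraghavan (2020) and Chao and Dobriban (2023) study adversarial perturbations under a common budget.

Keeping only the most accurate sources is an idea of Crammer, Kearns and Wortman (2005). Algorithm 1 makes that choice separately at each norm scale. In B.3, the inaccurate samples erase the signal while the others are left intact; Chaudhuri, Li and Courtade (2025) use this device for heterogeneous outlier rates. The testing and Assouad reductions are standard (Tsybakov, 2009).

### C.2 Limitations and Future Work

The two sides of Theorem 3.11 differ by a factor $\sqrt{\log(2k/\delta)}$ under its smallness condition, and by at most $\sqrt{\log(2r/\delta)}$ in general. We have not determined the exact logarithms for arbitrary known error levels. The constants in Proposition 3.8 and Theorem 3.9 deteriorate as $b/a\to0$, and we leave open the symmetric rate for unequal errors in that regime. Finally, the lower bounds concern estimators that see only the learned predictors. Access to the training data, or a model for the training errors, can allow faster rates.
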